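\documentclass[aps,prl,preprint]{revtex4}

\usepackage{amsfonts, amssymb, amsmath, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Replica gas estimation of absolute partition functions from equilibrium samples in time near the square root of the number of metastable states}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Replica gas identities convert equilibrium samples into an absolute partition function, but with a single local transition they deteriorate as the entropy grows. Here, an estimator is constructed whose cost is governed by half of the \emph{configurational} entropy. It applies to $N$ spins with $q$ values each, uses independent exact samples from one ensemble together with evaluations of the weight, and meets its error tolerance without further assumptions. Suppose that the ensemble is a mixture of possibly overlapping states, in each of which single-spin dynamics relaxes in time $\tau$, also after any initial segment of the spins is frozen. If $\Sigma$ is the mutual information between state and configuration, the expected total running time at fixed accuracy is at most $\exp[\Sigma/2+O(\sqrt{\Sigma\Lambda}+\Lambda)]$, where $\Lambda=\ln(2qN\tau)$. The states, $\tau$, and $\Sigma$ need not be known. For $k$ states and any fixed $\eta>0$, the time is at most $k^{1/2+\eta}$ times a polynomial in $qN\tau$. For black-box weights, the exponent $1/2$ is optimal in the worst case. An analogous upper bound holds for integrating a sum of $k$ log-concave, log-Lipschitz functions on a cube.
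\end{abstract}

\maketitle

%
%

Partition functions are usually computed along a path. One starts from a solvable reference system, samples a sequence of intermediate ensembles, and multiplies the ratios between neighbors \cite{Gelman}. When equilibrium samples are available only for the system of interest, the absolute scale has to come from somewhere else.

In Adib's replica gas identities, it comes from a normalized transition function that connects independent copies of the system \cite{Adib}. Minh inserted a weighting function into these identities and optimized it by the method of Bennett \cite{Minh,Bennett}. In his test on a $32\times32$ Ising model, the optimized weight reduced the bias and variance near and above the critical temperature, yet the estimates there remained much worse than at low temperature. Two disordered replicas are too far apart for one local transition to connect them. Both authors suggest looking for a better transition function. This raises the question of how much an absolute partition function must cost once equilibrium samples are in hand.

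Two extreme cases are understood. For a system with no usable structure, one counts coincidences between samples \cite{Ma}, at an optimal worst-case cost given by the square root of the number of \emph{configurations} \cite{Motwani,Beretta}. For a system that relaxes quickly, also when some spins are frozen, the cost is polynomial \cite{JVV}. In between lie systems with a large number $k$ of metastable states, each with extensive entropy. Markov chains started from data can sample such systems \cite{KLV,HMRW,Gay}, and sampled modes can be reweighted \cite{Monmarche}. These methods need the states carrying most of the weight to be represented in the data, which takes of order $k$ samples.

The present work shows that the \emph{total running time} can be brought down to nearly $\sqrt{k}$, provided that each state relaxes quickly as spins are frozen. More generally, $\ln k$ may be replaced by a configurational entropy. We know of no earlier bound on the running time that is sublinear in $k$ for such mixtures. When $k$ is large, the estimator finds $Z$ while visiting a vanishing fraction of the states.

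%
%

We consider sums of the form
\begin{equation}
Z=\sum_{x\in\{1,\dots,q\}^N}\pi(x),
\end{equation}
where $q\ge2$ and the weight $\pi\ge0$ is not identically zero. An algorithm may evaluate $\pi$ anywhere and draw independent samples from $p=\pi/Z$. Each evaluation, sample, random number, or arithmetic operation takes unit time. A \emph{prefix} $u$ specifies the first $|u|$ spins, and $x_{\le j}$ is the prefix of $x$ of length $j$. For a distribution $\mu$, we write $\mu(u)$ for the probability of $u$ and $\mu_u$ for the conditional distribution.

Fix $\tau\ge1$. We call $\mu$ \emph{fast} if, for every function $g$,
\begin{equation}
\label{eq:fast}
\Var_\mu(g)\le\tau\,\mathcal E_\mu(g),\qquad
\mathcal E_\mu(g)=\frac1{qN}\sum_{\{x,x'\}}\min[\mu(x),\mu(x')]\,[g(x)-g(x')]^2 .
\end{equation}
The sum is over unordered pairs that differ in one spin. This says that single-spin Metropolis dynamics for $\mu$ has relaxation time at most $\tau$. Point masses are fast.

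Now write $p=\sum_iw_i\mu_i$ as any mixture, with discrete or continuous labels. Draw a label $i$ from $w$ and a configuration $x$ from $\mu_i$. Let $n_{\rm slow}$ be the expected number of $j\in\{0,\dots,N-1\}$ for which $\mu_i$ conditioned on $x_{\le j}$ is not fast. We define the \emph{configurational entropy} at time scale $\tau$ by
\begin{equation}
\label{eq:Sigma}
\Sigma_\tau=\inf\Big[\sum_iw_i\sum_x\mu_i(x)\ln\frac{\mu_i(x)}{p(x)}+n_{\rm slow}\ln q\Big],
\end{equation}
where the infimum is over all mixtures. The first term is the mutual information between label and configuration. Hence $\Sigma_\tau\le\ln k$ for a mixture of $k$ states that stay fast under conditioning on prefixes, whatever their weights, overlaps, and barriers. Decomposing into point masses shows that $\Sigma_\tau$ never exceeds the Shannon entropy $H(p)\le N\ln q$.

\begin{theorem}
\label{thm:main}
There is an algorithm that, given $\eps,\delta\in(0,1/2]$, evaluations of $\pi$, and independent samples from $p$, returns $\hat Z$ such that $|\ln\hat Z-\ln Z|\le\eps$ with probability at least $1-\delta$. For every $\tau\ge1$, its expected running time is at most
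\begin{equation}
\label{eq:main}
\Big(\frac{e^{\Sigma_\tau/2}}{\eps}+\frac1{\eps^2}\Big)
\exp\Big[C\big(\sqrt{\Sigma_\tau\Lambda}+\Lambda\big)\Big]\ln^2\frac1{\eps\delta},
\qquad \Lambda=\ln(2qN\tau),
\end{equation}
where $C$ is an absolute constant. The algorithm is not given $\tau$, $\Sigma_\tau$, or a mixture.
\end{theorem}

Since $C\sqrt{\Sigma\Lambda}\le\eta\Sigma+C^2\Lambda/(4\eta)$, the time at fixed $\eps$ and $\delta$ is at most $e^{(1/2+\eta)\Sigma_\tau}(qN\tau)^{O(1/\eta)}$ for every $\eta\in(0,1]$. Theorem \ref{thm:lower} below shows that the term $e^{\Sigma_\tau/2}/\eps$ is necessary in the worst case. All constants hidden in $O(\cdot)$ are absolute.

The proof has two parts. We first construct a transition function for two replicas whose dissipation is at most $\Sigma_\tau+1$. We then organize many replicas so that the rare overlapping pairs are found without examining all pairs.

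%
%

We begin with two replicas. Let $K_u$ be the Metropolis kernel with the prefix $u$ frozen. It picks a site and a value uniformly, does nothing if the site is frozen, and otherwise accepts with probability $\min[1,\pi(x')/\pi(x)]$. It is reversible for $p_u$, with Dirichlet form $\mathcal E_{p_u}$.

Fix a run length $M$. A \emph{replica} $\omega$ consists of a sample $x_\emptyset\sim p$ and the following simulations, starting from $Q(\emptyset)=1$. At each prefix $u$ with $|u|<N$ and $Q(u)>0$, generate a run $X^1,\dots,X^M$ of $K_u$ with $X^1=x_u$. Let $L_u(\sigma)$ be the fraction of the run in which spin $|u|+1$ equals $\sigma$, and set
\begin{equation}
Q(u\sigma)=Q(u)\,L_u(\sigma).
\end{equation}
If $L_u(\sigma)>0$, choose one of these times uniformly and let $x_{u\sigma}$ be the configuration at that time. Extensions of a prefix with $Q=0$ also have $Q=0$.

For every $\omega$, this defines a normalized distribution $Q$ on the support of $\pi$, which will be our transition function. Runs are generated only when needed and then stored. Evaluating $Q(u)$, or sampling an extension of $u$ from $Q$, thus takes a number of operations polynomial in $qNM$. We call this amount of work a \emph{scan}.

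Building a probability from frequencies in partly frozen simulations is the idea behind Refs.~\cite{JVV,White}. The selection of $x_{u\sigma}$ and the reversal below are those of Neal's linked importance sampling \cite{Neal}, and Lemma \ref{lem:rev} is an identity of the Crooks type \cite{Crooks}.

Given $y$ with $\pi(y)>0$, a \emph{reverse replica} is generated as follows. Set $x_y=y$. For $j=N-1,\dots,0$, place $x_{y_{\le j+1}}$ at a uniformly selected time in $\{1,\dots,M\}$, grow a run in both directions with $K_{y_{\le j}}$, and let $x_{y_{\le j}}$ be its first element. All remaining parts of $\omega$ are generated by the forward rules. This takes one scan and no equilibrium sample. We write $\langle\cdot\rangle$ and $\langle\cdot\rangle_y$ for averages over forward and reverse replicas.

\begin{lemma}
\label{lem:rev}
Let $W(y)=Q(y)/\pi(y)$. For every weighting function $\alpha(\omega)$,
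\begin{equation}
\label{eq:two}
\langle\alpha\rangle_y=Z\,\langle\alpha\,W(y)\rangle .
\end{equation}
In particular, $\langle Q(u)\rangle=p(u)$ for every prefix $u$.
\end{lemma}

\begin{proof}
Along $y$, write $x_j=x_{y_{\le j}}$. Let $R_j$ be the run at $y_{\le j}$, $m_j$ the selected time, and $L_j$ the fraction of $R_j$ that agrees with $y_{j+1}$. Let $P_j$ be the product of the transition probabilities along $R_j$ read from its start, and $\tilde P_j$ the product read outward from $m_j$. The forward probability of these data is $p(x_0)\prod_jP_j/(ML_j)$. Detailed balance gives $p(x_j)P_j=p(x_{j+1})\tilde P_j$. Multiplying the forward probability by $Q(y)=\prod_jL_j$ therefore gives $p(y)\prod_j\tilde P_j/M$, which is $p(y)$ times the reverse probability. Given these data, the rest of $\omega$ has the same law in both constructions. The last claim follows by taking $\alpha=1$ and summing over $y$.
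\end{proof}

With $y$ supplied by a second replica, Eq.~\ref{eq:two} is a weighted replica gas identity of the kind in Ref.~\cite{Minh}. To measure its overlap, let $\PP$ be the joint law of a forward replica $\omega$ and a configuration $Y\sim Q$. By Lemma \ref{lem:rev}, $Y$ has law $p$. The \emph{dissipation} is
\begin{equation}
D=\EE\ln\frac{Q(Y)}{p(Y)}=\EE\ln[ZW(Y)] .
\end{equation}
It is an average relative entropy, and $Q\le1$, so $0\le D\le N\ln q$. The next lemma bounds it even though the runs may be trapped, or may wander between states.

\begin{lemma}
\label{lem:diss}
If $M=\lceil32\tau(qN)^4\rceil$, then $D\le\Sigma_\tau+1$.
\end{lemma}

\begin{proof}
Under $\PP$, the spins of $Y$ can be generated in order. At each step one picks a uniform time in the current run, reads off the next spin, and continues from that configuration. By induction, given $Y_{\le j}=u$, the run at $u$ is a stationary chain for $p_u$. Hence
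\begin{equation}
\label{eq:chain}
D=H(p)-\sum_{|u|<N}p(u)\,\EE_u H(L_u),
\end{equation}
where $\EE_u$ is the average over a stationary run.

Fix a mixture in Eq.~\ref{eq:Sigma} and a prefix $u$ with $p(u)>0$. Conditioning on $u$ writes $p_u$ as a mixture of the $(\mu_i)_u$. Split each of these that is not fast into point masses. This gives $p_u=\sum_iv_i\nu_i$ with every $\nu_i$ fast. Let $H_u$ be the $v$-average of the entropy of spin $|u|+1$ under $\nu_i$. Splitting a component loses at most $\ln q$ of this entropy. By the chain rule, $H(p)-\sum_up(u)H_u$ is therefore at most the bracket in Eq.~\ref{eq:Sigma}. Since $\sum_{|u|<N}p(u)=N$, it suffices to prove that
\begin{equation}
\label{eq:goal}
\EE_uH(L_u)\ge H_u-1/N .
\end{equation}

Let $\phi_\sigma$ be the indicator that spin $|u|+1$ equals $\sigma$, and let $\nu_i(\phi_\sigma)$ be its mean under $\nu_i$. Define
\begin{equation}
\psi_\sigma(x)=\sum_i\frac{v_i\nu_i(x)}{p_u(x)}\,\nu_i(\phi_\sigma),\qquad f_\sigma=\phi_\sigma-\psi_\sigma .
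\end{equation}
With a bar denoting the average over the run, $L_u=\bar\psi+\bar f$. The vector $\bar\psi$ is a probability vector, and concavity of entropy gives $\EE_uH(\bar\psi)\ge H_u$.

To bound $\bar f$, we use the standard comparison $\sum_iv_i\mathcal E_{\nu_i}\le\mathcal E_{p_u}$ \cite{Madras,KLV}. It holds because a sum of minima is at most the minimum of the sums. In the inner product of $L^2(p_u)$, the Cauchy--Schwarz inequality and Eq.~\ref{eq:fast} give, for every $g$,
\begin{equation}
(f_\sigma,g)^2=\Big[\sum_iv_i\,\mathrm{Cov}_{\nu_i}(\phi_\sigma,g)\Big]^2
\le\sum_iv_i\Var_{\nu_i}(g)\le\tau\,\big(g,(1-K_u)g\big).
\end{equation}
Thus $f_\sigma$ is orthogonal to the kernel of $1-K_u$. Taking $g=(1-K_u)^{-1}f_\sigma$ yields $(f_\sigma,(1-K_u)^{-1}f_\sigma)\le\tau$. For each eigenvalue $\lambda\in[-1,1)$,
\begin{equation}
\sum_{m,m'=1}^M\lambda^{|m-m'|}=2\sum_{m=1}^M\frac{1-\lambda^m}{1-\lambda}-M\le\frac{2M}{1-\lambda},
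\end{equation}
where for $\lambda<0$ we used that each fraction in the sum is at most one. Expanding in eigenvectors, as in Ref.~\cite{KV}, gives $\EE_u\bar f_\sigma^2\le2\tau/M$.

Finally, if $s,t\in[0,1]$ and $|s-t|=\Delta$, then
\begin{equation}
|s\ln s-t\ln t|\le\int_0^\Delta(1-\ln x)\,dx=\Delta(2-\ln\Delta)\le2\sqrt\Delta .
\end{equation}
It follows that $\EE_u|H(L_u)-H(\bar\psi)|\le2q(2\tau/M)^{1/4}\le1/N$, which proves Eq.~\ref{eq:goal}.
\end{proof}

The entropy within a state has now been removed from the dissipation. This alone does not give a time sublinear in $k$. For $k$ disconnected states of equal weight, $W(y)$ vanishes unless the two replicas lie in the same state, so about $k$ pairs must be tried. A gas of $\sqrt k$ replicas contains that many pairs, but each pair requires its own scan. Nor can we simply sort the replicas by state. The labels are hidden, and when states overlap a replica may change state during a scan.

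%
%

We therefore turn to many replicas, and sort them by their transition functions. The replicas will build a tree of prefixes, called a \emph{dictionary}, which directs each new replica to at most one configuration $y$. Trees of random filters are familiar from similarity search \cite{Andoni,Christiani}. Here the objects being compared are distributions that can only be evaluated one prefix at a time, and the filters are proposed by the replicas themselves.

The parameters are an integer $r\ge1$, lengths $0=t_0\le t_1\le\dots\le t_r\le t_{r+1}=N$, thresholds $\theta_1,\dots,\theta_{r+1}\le1$, and sizes $1=n_0\le n_1\le\dots\le n_r$. Thresholds and sizes are powers of two. Set $\theta_0=1$, $n=n_r$, $B_s=n_s/n_{s-1}$ for $s\le r$, $B_{r+1}=1$, and $B=\max_sB_s$. A replica \emph{matches} a prefix $u$ of length $t_s$ at level $s$ if
\begin{equation}
\theta_j\le Q(u_{\le t_j})<2\theta_j\qquad\text{for all }0\le j\le s .
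\end{equation}
Let $a_s(u)$ be the probability that a forward replica does so.

The root, at level 0, is labeled by the empty prefix. Each node at level $s-1$ has $B_s$ slots for children. For $s=1,\dots,r+1$ and for each $b=1,\dots,B_s$, do the following.
\begin{enumerate}
\item Draw $n_{s-1}$ fresh replicas, called leaders. If $s\le r$, draw another $n_s-1$ fresh replicas, called testers. These two batches serve the $b$th slots of all nodes at level $s-1$.
\item For each node at level $s-1$, with label $u$, take the first leader that matches $u$, if there is one. Sample an extension $u'$ of length $t_s$ from that leader's $Q$.
\item Fill the node's $b$th slot with a child labeled $u'$ if this leader matches $u'$ and no tester does. Otherwise, or if no leader was found, leave the slot empty.
\end{enumerate}
The testers remove prefixes that are matched too often. There are at most $n_s$ nodes at level $s\le r$. The nodes at level $r+1$ are the \emph{leaves}. They occupy some of $n$ possible positions $\ell$, and their labels $y_\ell$ are configurations of positive weight.

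To \emph{route} a replica, start at the root and repeatedly move to a uniformly chosen child among those that it matches. If it matches none, it is lost.

Fix a dictionary and a constant $c>0$, and let $\chi_\ell$ be the indicator that a replica is routed to leaf $\ell$. We apply Eq.~\ref{eq:two} with $y=y_\ell$ and $\alpha=\chi_\ell/[1+W(y_\ell)/c]$, average over the routing choices, and sum over the leaves. The result is the many-replica identity
\begin{equation}
\label{eq:many}
nA=cZF,\qquad
A=\frac1n\sum_\ell\Big\langle\frac{\chi_\ell}{1+W(y_\ell)/c}\Big\rangle_{y_\ell},\qquad
F=\Big\langle\sum_\ell\frac{\chi_\ell}{1+c/W(y_\ell)}\Big\rangle .
\end{equation}
The Fermi functions are those of Refs.~\cite{Bennett,Minh}. Both $A$ and $F$ are means of variables in $[0,1]$ that can be sampled by routing one replica. For $A$, one first picks one of the $n$ positions uniformly and records zero if it is empty. The identity is exact for every dictionary, so a poor dictionary affects only the running time.

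Call a pair $(\omega,y)$ \emph{regular} if $\omega$ matches $y$ at level $r+1$ and
\begin{equation}
\label{eq:regular}
1/2<n_s\,a_s(y_{\le t_s})\le1\qquad\text{for }0\le s\le r .
\end{equation}

\begin{lemma}
\label{lem:tree}
Building the dictionary takes $O(r^2B^2n)$ scans on average, and routing a replica takes at most $(r+1)B$ scans. For a fixed regular pair $(\omega,y)$, the probability over the dictionary and the routing choices that $\omega$ reaches a leaf labeled $y$ is at least
\begin{equation}
\label{eq:route}
110^{-r-1}\,n\,a_{r+1}(y)\,Q(y).
\end{equation}
\end{lemma}

\begin{proof}
We repeatedly use that $a(1-a)^{m-1}\le1/m$ for $a\in[0,1]$ and integers $m\ge1$.

A candidate at level $s\le r$ with matching probability $a$ survives the testers with probability $(1-a)^{n_s-1}$. The expected sum of $a_s$ over the nodes at level $s$ is therefore at most one. Thus a fresh replica matches on average at most one node at each such level. Matching a node implies matching its ancestors, so all matched nodes can be found by searching down from the root, with $O(rB)$ scans on average. The construction uses $O(rBn)$ replicas, each independent of the levels built before it was drawn. This proves the bound for building. The bound for routing is immediate.

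For Eq.~\ref{eq:route}, condition on the levels below $s$ and on $\omega$ having reached a node labeled $u=y_{\le t_{s-1}}$. The slots of this node use different batches, so they are independent and identically distributed. Put $a=a_{s-1}(u)$ and $\rho=\theta_s/\theta_{s-1}$. A given slot receives a given extension $u'$ with probability
\begin{equation}
\label{eq:kappa}
\kappa(u')=\frac{1-(1-a)^{n_{s-1}}}{a}\;
\Big\langle\mathbf 1\{\text{match }u'\}\,\frac{Q(u')}{Q(u)}\Big\rangle\;
[1-a_s(u')]^{n_s-1},
\end{equation}
where the last factor is absent for $s=r+1$. Because $n_{s-1}a\le1$, the first factor lies in $[n_{s-1}/2,\,n_{s-1}]$. By the definition of matching, the second lies in $[\rho a_s(u')/2,\,2\rho a_s(u')]$.

Let $s\le r$. The upper bounds give $\kappa(u')\le2\rho/B_s$ for every $u'$. The replica $\omega$ matches at most $2/\rho$ extensions of $u$, since each has $Q(u')\ge\theta_s$ while $Q(u)<2\theta_{s-1}$. So each slot holds a child matched by $\omega$ with probability at most $4/B_s$.

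For the particular extension $u'=y_{\le t_s}$, Eq.~\ref{eq:regular} gives $a_s(u')>1/(2n_s)$ and makes the last factor in Eq.~\ref{eq:kappa} at least $1/e$. Hence $\kappa(u')\ge\rho/(8eB_s)$. If a slot receives $u'$, the number of other matched children has mean at most 4. By Jensen's inequality, that slot is then chosen with probability at least $1/5$. Summing over slots, $\omega$ moves to a child labeled $y_{\le t_s}$ with probability at least $\rho/(40e)\ge\rho/110$.

At level $r+1$ there is one slot, and $\kappa(y)\ge n\rho\,a_{r+1}(y)/4$. The factors $\rho$ from all levels multiply to $\theta_{r+1}>Q(y)/2$, which proves Eq.~\ref{eq:route}.
\end{proof}

The factor $n$ in Eq.~\ref{eq:route} is the gain: a replica is effectively compared with all $n$ leaves at the price of $(r+1)B$ scans. It remains to show that parameters exist for which $B$ is small and regular pairs are not too rare. From now on, $M$ is as in Lemma \ref{lem:diss} and
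\begin{equation}
\label{eq:r}
r=\Big\lceil\sqrt{(D+2)/\Lambda}\Big\rceil,\qquad\text{so that}\qquad
\frac{D+2}{r}\le r\Lambda=O\big(\sqrt{\Sigma_\tau\Lambda}+\Lambda\big).
\end{equation}
Each of $N$, $M$, $D+2$, and $r$ is at most $e^{O(\Lambda)}$. For an integer $h$, put
\begin{equation}
h_+=\max(h,0),\qquad z(h)=\min\big[h_+,\;h_+/2+\ln(1/\eps)\big].
\end{equation}

\begin{lemma}
\label{lem:class}
There are an integer $h\le D+2$, parameters $t_s,\theta_s,n_s$, and a set $\mathcal G$ of regular pairs with $\PP(\mathcal G)\ge e^{-O(r\Lambda)}$, such that on $\mathcal G$,
\begin{equation}
e^h\le ZW(Y)<e^{h+1},\qquad a_{r+1}(Y)\ge e^{-h-O(r\Lambda)} .
\end{equation}
Moreover, $\ln n_s=sz(h)/r+O(r\Lambda)$ for $s\le r$, and the integers $\log_2(1/\theta_s)$ and $\log_2n_s$ are at most $e^{O(\Lambda)}$.
\end{lemma}

\begin{proof}
Let $\iota_t=\ln[Q(Y_{\le t})/p(Y_{\le t})]$, so that $\iota_0=0$ and $\iota_N=\ln[ZW(Y)]$. Summing $Q(y)$ over those $y$ with $Q(y)\le e^{-x}p(y)$ shows that $\PP(\iota_N\le-x)\le e^{-x}$. The positive part of $\iota_N$ therefore has mean at most $D+1$. By Markov's inequality, $\PP(\iota_N\le D+2)\ge1/(D+2)$.

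We also have $\iota_{t+1}-\iota_t\le-\ln p(Y_{t+1}|Y_{\le t})$. Since $Y\sim p$, the chance that any of these $N$ conditional probabilities is below $1/[2qN(D+2)]$ is at most $1/[2(D+2)]$. So with probability at least $1/[2(D+2)]$, we have $\iota_N\le D+2$ and every upward step of $\iota_t$ is $O(\Lambda)$. We restrict to this event.

Set $h=\lfloor\iota_N\rfloor$. For $1\le s\le r$, let $t_s$ be the first $t$ with $\iota_t\ge sz(h)/r$. It exists because $\iota_0=0$ and $z(h)\le h_+$, and it satisfies
\begin{equation}
\label{eq:cross}
\iota_{t_s}=sz(h)/r+O(\Lambda).
\end{equation}
For $1\le s\le r+1$, let $\theta_s$ be the power of two with $\theta_s\le Q(Y_{\le t_s})<2\theta_s$. Nonzero values of $Q$ are at least $M^{-N}$. Each of $h$, $t_s$, and $\theta_s$ therefore takes at most $e^{O(\Lambda)}$ values. Fix their most likely joint value. The resulting event $\mathcal G_0$ has probability $\beta\ge e^{-O(r\Lambda)}$, and on it $\omega$ matches $Y$ at level $r+1$.

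The functions $a_s$ are now determined. They satisfy $\theta_sa_s(u)\le\langle Q(u)\rangle=p(u)$. In the other direction, the probability that $Y_{\le t_s}=u$ and $\omega$ matches $u$ is at most $2\theta_sa_s(u)$. Summing over $u$, the part of $\mathcal G_0$ where $\theta_sa_s(Y_{\le t_s})<\xi\,p(Y_{\le t_s})$ has probability at most $2\xi$. Take $\xi=\beta/[4(r+1)]$ and remove these parts for $s=1,\dots,r+1$. What remains has probability at least $\beta/2$, and there
\begin{equation}
\label{eq:abounds}
\xi\,e^{-\iota_{t_s}}\le a_s(Y_{\le t_s})\le2e^{-\iota_{t_s}}\qquad(1\le s\le r+1).
\end{equation}

Define $n_s$ as the power of two that satisfies Eq.~\ref{eq:regular}. The $n_s$ are nondecreasing because the matching events are nested. Eqs.~\ref{eq:cross} and \ref{eq:abounds} give the stated estimates for $n_s$ and $a_{r+1}$. In particular, each $\log_2n_s$ is an integer between 0 and $e^{O(\Lambda)}$. Fixing their most likely joint value loses another factor $e^{O(r\Lambda)}$ and defines $\mathcal G$.
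\end{proof}

We estimate the two means in Eq.~\ref{eq:many} with the stopping rule of Dagum, Karp, Luby, and Ross \cite{DKLR}. Given independent variables in $[0,1]$ with unknown mean $\mu>0$, it returns $\mu$ to relative error $\eps'$ with probability at least $1-\delta'$. It uses $O[\ln(2/\delta')/(\eps'^2\mu)]$ samples on average. If $\mu=0$, it never stops.

\begin{proof}[Proof of Theorem \ref{thm:main}]
A \emph{trial} with error probability $\delta'\le1/2$ consists of the following steps.
\begin{enumerate}
\item Guess $M$, $r$, and the integers $t_s$, $\log_2(1/\theta_s)$, and $\log_2n_s$ independently, giving the value $m\ge0$ probability $1/[(m+1)(m+2)]$. Abandon the trial if they are inadmissible.
\item Draw one pair $(\omega,Y)$ from $\PP$ and set $c=W(Y)/e$.
\item Build a dictionary from fresh replicas.
\item With further fresh replicas, estimate $A$ and $F$, each to relative error $\eps/4$ with error probability $\delta'/2$. Return $\hat Z=n\hat A/(c\hat F)$.
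\end{enumerate}
Whatever happens in the first three steps, Eq.~\ref{eq:many} shows that the probability of returning a value with $|\ln\hat Z-\ln Z|>\eps$ is at most $\delta'$.

We next bound from below the chance that a trial finishes quickly. Fix $\tau$. With probability $e^{-O(r\Lambda)}$, the first step guesses the values in Lemma \ref{lem:diss}, Eq.~\ref{eq:r}, and Lemma \ref{lem:class}, and the pair in the second step lies in $\mathcal G$. Condition on this, and write $z=z(h)$. Then $e^{h-1}\le cZ<e^h$, so $W(Y)>c$ throughout $\mathcal G$. Averaging over the dictionary and applying Lemmas \ref{lem:tree} and \ref{lem:class},
\begin{equation}
\EE F\ge\frac12\,110^{-r-1}\,n\,\Big\langle\sum_{y:\,(\omega,y)\in\mathcal G}a_{r+1}(y)\,Q(y)\Big\rangle
\ge n\,e^{-h-O(r\Lambda)} .
\end{equation}
By Eq.~\ref{eq:many}, the average $A_0=\EE A$ is at least $e^{-O(r\Lambda)}$. Since $A\le1$, we have $A\ge A_0/2$ with probability at least $A_0/2$. The building time exceeds $4/A_0$ times its mean with probability at most $A_0/4$.

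Lemma \ref{lem:class} and Eq.~\ref{eq:r} give $n=e^{z+O(r\Lambda)}$ and $B\le e^{z/r+O(r\Lambda)}=e^{O(r\Lambda)}$. Hence, with probability at least $A_0/4$, the dictionary is built in time $e^{z+O(r\Lambda)}$ and satisfies
\begin{equation}
A\ge e^{-O(r\Lambda)},\qquad F=\frac{nA}{cZ}\ge e^{z-h_+-O(r\Lambda)} .
\end{equation}
The last step then takes expected time at most $\eps^{-2}e^{h_+-z+O(r\Lambda)}\ln(1/\delta')$. By the definition of $z$,
\begin{equation}
e^z\le\frac{e^{h_+/2}}{\eps},\qquad
\frac{e^{h_+-z}}{\eps^2}=\max\Big(\frac{e^{h_+/2}}{\eps},\frac1{\eps^2}\Big),
\end{equation}
and $h_+\le\Sigma_\tau+3$ by Lemma \ref{lem:diss}. Applying Markov's inequality once more, a trial finishes within time $T\ln(1/\delta')$ with probability at least $P$, where
\begin{equation}
T=\big(e^{\Sigma_\tau/2}/\eps+1/\eps^2\big)\,e^{O(r\Lambda)},\qquad P=e^{-O(r\Lambda)} .
\end{equation}

Since $T$ and $P$ are unknown, we use a restart schedule of the kind in Ref.~\cite{Luby}. In round $j=1,2,\dots$, for each $m=0,\dots,j$, run $2^{j-m}$ independent trials with $\delta'=8^{-j}\delta$, cutting each off after $2^m$ operations. Output the first value returned. The total error probability is at most $\sum_j2^{j+1}8^{-j}\delta<\delta$.

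Round $j$ costs $O(j2^j)$. Put $T_j=T\ln(8^j/\delta)$. Once $2^j\ge2T_j$, the round contains at least $2^j/(2T_j)$ trials that are allowed time $T_j$. It then fails to return a value with probability at most $\exp[-2^jP/(2T_j)]$. The ratio $2^j/T_j$ grows geometrically. So the expected total time is $O(j_02^{j_0})$, where $j_0$ is the first round with $2^jP\ge2T_j$. This is $O\{(T/P)\ln^2[T/(P\delta)]\}$, which is bounded by Eq.~\ref{eq:main} because $\Sigma_\tau\le N\ln q$.
\end{proof}

%
%

The leading term of Eq.~\ref{eq:main} cannot be improved. The obstruction is the birthday bound for sum estimation \cite{Motwani,Beretta}. We include the argument to cover evaluations of $\pi$ at arbitrary points.

\begin{theorem}
\label{thm:lower}
Let $k$ be an integer, $k^{-1/2}\le\eps\le1/8$, and $2^N\ge k^3$. No algorithm limited to $\sqrt k/(32\eps)$ samples and evaluations in total can estimate $\ln Z$ within $\eps$, with probability at least $2/3$, for every weight on $N$ binary spins with $\Sigma_1\le\ln k$.
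\end{theorem}

\begin{proof}
Let $T\le k/32$ be the budget, and let $k_0=k-\lceil3\eps k\rceil$. Then $k_0\ge k/2$, $k/k_0-1\le8\eps$, and $\ln(k/k_0)>2\eps$. Let $\pi$ be the indicator of a uniformly random set of size $k'\in\{k_0,k\}$, so that $\Sigma_1\le\ln k$. A successful algorithm would make the laws of its observations in the two cases differ by at least $1/3$ in total variation.

Consider the idealized process in which every evaluation at a previously unseen point returns zero, and that point is excluded from later samples. It is within total variation $Tk/(2^N-T)\le1/(16k)$ of the true process. After $j$ distinct points have been sampled, the next sample is a uniform repeat with probability $j/k'$, and is otherwise a uniform unseen point. Only the probability $j/k'$ depends on the case. Bounding relative entropy by the $\chi^2$ divergence, this step contributes at most
\begin{equation}
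\frac{(j/k_0-j/k)^2}{(j/k)(1-j/k)}\le\frac{128\,\eps^2j}{k}.
\end{equation}
The total is at most $64\eps^2T^2/k\le1/16$. By Pinsker's inequality, the two true laws differ by at most $32^{-1/2}+1/(8k)<1/3$.
\end{proof}

%
%

We illustrate Theorem \ref{thm:main} with two classes of systems. The first is an Ising model, $\pi(x)=\exp(\frac12x^{T}Jx+b^{T}x)$ on $\{\pm1\}^N$. Suppose that $J=J_0+J_1$, where both terms are positive semidefinite, $\|J_0\|\le1-\gamma$ with $\gamma>0$, and $J_1$ has rank $m\ge1$. Such models include Hopfield networks and can mix exponentially slowly \cite{KLR}.

Take as the label the Hubbard--Stratonovich field $\zeta=J_1^{1/2}x+g$, with $g$ a standard Gaussian vector. Given $\zeta$ and a prefix, the free spins form an Ising model whose coupling matrix is a principal submatrix of $J_0$. Eldan, Koehler, and Zeitouni \cite{EKZ} showed that for such a model, in any external field, the variance of a function is at most $1/\gamma$ times the sum over sites of its expected single-site conditional variances. This implies Eq.~\ref{eq:fast} with $\tau=2N/\gamma$. The capacity of an $m$-dimensional Gaussian channel with power $N\|J_1\|$ then gives
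\begin{equation}
\Sigma_{2N/\gamma}\le\frac m2\ln\Big(1+\frac{N\|J_1\|}{m}\Big).
\end{equation}
The leading factor $e^{\Sigma_\tau/2}$ is thus at most $(1+N\|J_1\|/m)^{m/4}$, although there is a continuum of states.

The second class consists of continuous integrals.

\begin{corollary}
Let $\pi=\sum_{i=1}^ke^{-V_i}$ on $[0,1]^d$, where each $V_i$ is convex and $G$-Lipschitz for a known $G\ge1$. Let $\eps,\delta\in(0,1/2]$ and $\Lambda'=\ln(2dG/\eps)$. From evaluations of $\pi$ and independent samples from $\pi/\int\pi$, one can estimate $\ln\int\pi$ within $\eps$, with probability at least $1-\delta$, in expected time
\begin{equation}
\sqrt k\,\exp\big[O\big(\sqrt{\Lambda'\ln k}+\Lambda'\big)\big]\ln^2(1/\delta).
\end{equation}
\end{corollary}

\begin{proof}
We use the grid discretization of Ref.~\cite{Applegate}. Divide each side into $q=\lceil4G\sqrt d/\eps\rceil$ intervals, and give each cell the value of $\pi$ at its center. Within a cell, $\ln\pi$ and each $V_i$ vary by at most $\eps/4$. The discrete sum times $q^{-d}$ is therefore within a factor $e^{\eps/4}$ of the integral. To sample the discrete system exactly, draw $x$ from $\pi/\int\pi$ and accept its cell with probability $e^{-\eps/4}\pi(\text{center})/\pi(x)$, which lies in $[e^{-\eps/2},1]$.

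The discrete system is a mixture of $k$ components. After conditioning on a prefix, each component $\mu$ is the discretization of a log-concave, log-Lipschitz function on a cube of dimension at most $d$. For a log-concave measure on a convex body of diameter $\Delta$, the boundary measure of a set is at least $2/\Delta$ times the smaller of its mass and that of its complement \cite{LS}. Applied to a union $S$ of cells, this gives
\begin{equation}
\sum_{x\in S,\ x'\notin S\ \text{sharing a face}}\min[\mu(x),\mu(x')]\ge\frac{\min[\mu(S),1-\mu(S)]}{q\sqrt d}.
\end{equation}
The Metropolis chain thus has conductance $\Phi\ge q^{-2}d^{-3/2}$. By Cheeger's inequality \cite{SJ}, its spectral gap is at least $\Phi^2/2$. Hence $\Sigma_\tau\le\ln k$ for $\tau=2q^4d^3$. Now apply Theorem \ref{thm:main} with accuracy $\eps/2$.
\end{proof}

%
%

The method shares one limitation with the original replica gas: it does not produce the equilibrium samples, which we have assumed to be exact and independent. Its time bound also depends on relaxation within a state surviving the freezing of spins, at least on average, as expressed in Eq.~\ref{eq:Sigma}. The polynomial factors are large, and we have neither optimized them nor tested the estimator numerically. We do not know whether the correction $\exp[O(\sqrt{\Sigma_\tau\Lambda})]$ can be removed. Theorem \ref{thm:lower} concerns black-box weights, and special structure can help. For ferromagnetic (log-supermodular) systems, for example, there are subexponential algorithms that need no samples \cite{LiuYin}.

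Within these limits, the results answer the question left by Refs.~\cite{Adib,Minh}. With a suitable transition function, the entropy within a quickly relaxing state does not enter the leading exponential cost of an absolute partition function. With a suitable weighting function, the entropy that distinguishes the states enters with coefficient one half, and no general method can do better.

\end{document}
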